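\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{procedure}{Procedure}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Accelerated extragradient-proximal methods\\ for split equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give two methods for split equilibrium problems whose residual is $O(1/n)$ after $n$ applications of the linear operator, where the standard analysis gives $O(1/\sqrt n)$. The first converges strongly for pseudomonotone Lipschitz-type bifunctions, without weak continuity or knowledge of the operator norm. It attains the rate if the feasible set has nonempty relative interior or the bifunctions are monotone. The second, for monotone bifunctions, solves only $O(n^2)$ strongly convex programs. We prove that the order $1/n$ is optimal, and that it is unattainable if pseudomonotonicity is assumed only at the solutions.
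\end{abstract}

\section{Introduction}\label{intro}
Consider nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$ in real Hilbert spaces, and a bounded linear operator $A:H_1\to H_2$. For $f:C\times C\to\R$, the equilibrium problem \cite{BO} asks for a point of
$$EP(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$
Given bifunctions $f_1,\dots,f_N$ on $C$ and $F_1,\dots,F_M$ on $Q$, the split equilibrium problem (SEP) asks for a point of
$$\Omega=\Big\{x\in\bigcap_{i=1}^N EP(f_i,C):\ Ax\in\bigcap_{j=1}^M EP(F_j,Q)\Big\}.$$
Split feasibility problems and split variational inequalities \cite{CGR} are special cases.

He \cite{He} solved monotone SEPs by means of the resolvents $T_r^F$. Hieu \cite{Hieu} allowed the $f_i$ to be pseudomonotone and studied the iteration
$$
\begin{cases}
y_n^i=\arg\min_{y\in C}\{\lambda f_i(x_n,y)+\frac12\|y-x_n\|^2\},\\
z_n^i=\arg\min_{y\in C}\{\lambda f_i(y_n^i,y)+\frac12\|y-x_n\|^2\},\\
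w_n^j=T_{r_n}^{F_j}(A\bar z_n),\qquad t_n=P_C(\bar z_n+\mu A^*(\bar w_n-A\bar z_n)),\\
C_{n+1}=\{v\in C_n:\|t_n-v\|\le\|\bar z_n-v\|\le\|x_n-v\|\},\qquad x_{n+1}=P_{C_{n+1}}(x_0).
\end{cases}
$$
Here $\bar z_n$ is the $z_n^i$ furthest from $x_n$, and $\bar w_n$ is the $w_n^j$ furthest from $A\bar z_n$. He proved that $x_n\to P_\Omega(x_0)$ when the $f_i$ are pseudomonotone, of Lipschitz type and jointly weakly continuous, the $F_j$ satisfy Condition 2 below, and $0<\mu<2/\|A\|^2$.

Later work relaxed the hypotheses and the step size rules. Kim and Dinh \cite{KD} used extragradient steps in both spaces. Adaptive and inertial variants appear in \cite{EENO,OAM,SKRK}. For a single equilibrium problem, strong convergence is known without monotonicity \cite{DHF}, and also without joint weak continuity \cite{DTTC}; see \cite{BCW} for a related result on fixed points.

Our concern is the number of times $A$, $A^*$ and the resolvents have to be used. The estimates in \cite{Hieu} show that the residuals are square summable, so $O(\varepsilon^{-2})$ uses give residual $\varepsilon$. We know of no better bound for pseudomonotone SEPs. If one could project onto the two intersections in the definition of $\Omega$, the accelerated gradient method \cite{BT} would need $O(\varepsilon^{-1})$ uses. However, acceleration averages iterates, and for a pseudomonotone problem an average of points with small residual may have a large residual. For example, take $f(x,y)=\phi(x)x(y-x)$ on $\R$, where $\phi>0$, $\phi(1)=1$ and $\phi(2)$ is tiny, and average $0$ and $2$.

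In this paper we overcome this obstacle and obtain the following results.
\begin{itemize}
\item Theorem \ref{theo1} gives strong convergence to $P_\Omega(x_0)$ under weaker hypotheses than those of \cite{Hieu}. The residual in $H_2$ is always $O(1/n)$. So is the residual in $H_1$ if the $f_i$ are monotone or $C$ has nonempty relative interior, which includes every finite-dimensional problem. Corollary \ref{cor1} allows pseudomonotone bifunctions in both spaces.
\item The price is a growing resolvent parameter and a polynomial amount of additional work in $H_1$. For monotone $f_i$, Theorem \ref{theo2} removes the additional work: $O(\varepsilon^{-1})$ uses of $A$ and $O(\varepsilon^{-2})$ strongly convex programs suffice.
\item Theorem \ref{theo3} shows that the order $1/n$ is optimal. It also shows that $1/\sqrt n$ cannot be improved if one knows only that $f_i(y,x^*)\le0$ for $y\in C$ and $x^*\in\Omega$. This is the only consequence of pseudomonotonicity that enters the estimates of \cite{Hieu}.
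\end{itemize}

Several ingredients are borrowed. Shrinking projections come from \cite{TTK}, and the summability of their squared steps is used for acceleration in Lan's level methods \cite{Lan}. Our accumulated error $s_n$ is updated like the multiplier in the alternating direction method, cf.\ \cite{HY}. Procedure \ref{probe} is online gradient descent \cite{Zin}. The selection argument in Lemma \ref{average} adapts the proof of Bang's plank lemma \cite{Bang}, as extended in \cite{Kad,Amb}. Algorithm \ref{alg2} adapts the sliding technique of \cite{LO}, and the lower bounds use the resisting oracle of \cite{Nem}.

Section \ref{pre} fixes the assumptions and records auxiliary facts. Section \ref{main} contains the algorithms, their analysis and the lower bounds.

\section{Preliminaries}\label{pre}
In this section $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $V$ is the closed linear span of $C-C$.

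\begin{definition}
A bifunction $f:C\times C\to\R$ is called
\begin{itemize}
\item[i.] monotone if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
\item[ii.] pseudomonotone if $f(x,y)\ge0$ implies $f(y,x)\le0$;
\item[iii.] of Lipschitz type, with constants $c_1,c_2>0$, if
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2\quad\forall x,y,z\in C.$$
\end{itemize}
\end{definition}

\noindent\textbf{Condition 1}
\begin{itemize}
\item[(A1)] $f$ is pseudomonotone and vanishes on the diagonal.
\item[(A2)] $f$ is of Lipschitz type with constants $c_1,c_2$.
\item[(A3)] Each $f(\cdot,y)$ is upper semicontinuous in the norm topology.
\item[(A4)] Each $f(x,\cdot)$ is convex and has a subgradient at every point of $C$. In particular, it is lower semicontinuous.
\end{itemize}
\textbf{Condition 2.} $F:Q\times Q\to\R$ is monotone and vanishes on the diagonal, each $F(x,\cdot)$ is convex and lower semicontinuous, and $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$ for all $x,y,z\in Q$.

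\medskip
These are the hypotheses of \cite{Hieu}, except that (A3) replaces joint weak continuity. The next condition is used to estimate the residual of $f$.

\medskip\noindent\textbf{Condition 3.} Either $f$ is monotone, or $C$ has nonempty relative interior, that is, $C$ contains a set $\mathcal B=\{a+h:h\in V,\ \|h\|\le\varrho\}$ with $\varrho>0$.

\medskip
A lower semicontinuous convex function on a Hilbert space is continuous in the interior of its domain. In the second case of Condition 3 we may therefore decrease $\varrho$ and fix $\Lambda\ge0$ with $f(a,\cdot)\le\Lambda$ on $\mathcal B$.

The projection onto a nonempty closed convex set $K$ satisfies
\begin{equation}\label{proj}
\ip{q-P_Kq,p-P_Kq}\le0,\qquad \|p-P_Kq\|^2\le\|p-q\|^2-\|P_Kq-q\|^2\qquad(p\in K).
\end{equation}

\begin{lemma}[{\cite[Lemma 2.12]{CH}}]\label{res}
Let $F$ satisfy Condition 2 and let $r>0$. For each $u\in H_2$ there is exactly one $w=T_r^F(u)\in Q$ such that $rF(w,z)\ge\ip{u-w,z-w}$ for all $z\in Q$. The map $T_r^F$ is firmly nonexpansive, and its fixed point set is the closed convex set $EP(F,Q)$.
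\end{lemma}

In particular, $T_r^F$ and $I-T_r^F$ are nonexpansive. The defining inequality and monotonicity give
\begin{align}
rF(z,T_r^Fu)&\le\ip{u-T_r^Fu,\,T_r^Fu-z}&&(u\in H_2,\ z\in Q),\label{res1}\\
\|u-T_1^Fu\|^2&\le F(T_1^Fu,u)&&(u\in Q).\label{res2}
\end{align}

For $f$ satisfying Condition 1, fix $\lambda>0$ with $\kappa:=1-2\lambda\max\{c_1,c_2\}>0$. For $x\in C$ put
$$Y(x)=\arg\min_{p\in C}\{\lambda f(x,p)+\tfrac12\|p-x\|^2\},\qquad
Z(x)=\arg\min_{p\in C}\{\lambda f(Y(x),p)+\tfrac12\|p-x\|^2\},$$
and define the residual $R_f(x)=\|x-Y(x)\|$. Items i--iii below are the usual extragradient estimates, cf.\ \cite{QMN}.

\begin{lemma}\label{eg}
Let $f$ satisfy Condition 1. For $x,p\in C$, write $y=Y(x)$, $z=Z(x)$ and $R=R_f(x)$. Then
\begin{itemize}
\item[\rm i.] $\lambda(f(x,p)-f(x,y))\ge\ip{x-y,p-y}$;
\item[\rm ii.] $2\lambda f(y,p)\ge\kappa R^2+\kappa\|p-y\|^2-\|p-x\|^2$;
\item[\rm iii.] $\|z-p\|^2\le\|x-p\|^2+2\lambda f(y,p)-\kappa R^2-\kappa\|z-y\|^2$;
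\item[\rm iv.] $\kappa R\le2\|x-z\|$;
\item[\rm v.] $EP(f,C)$ is closed and convex and is the zero set of $R_f$. If $x_n\in C$, $x_n\to x$ and $R_f(x_n)\to0$, then $x\in EP(f,C)$.
\end{itemize}
\end{lemma}
\begin{proof}
Item i is the optimality condition for $y$. Item ii follows from i, (A2) and the identity $2\ip{x-y,p-y}=R^2+\|p-y\|^2-\|p-x\|^2$. Strong convexity of the program for $z$ gives
$$2\lambda f(y,p)+\|p-x\|^2\ge2\lambda f(y,z)+\|z-x\|^2+\|p-z\|^2,$$
and ii with $p=z$ turns this into iii. Taking $p=y$ in iii gives $\|z-y\|\le\sqrt{1-\kappa}\,R\le(1-\kappa/2)R$, whence iv.

If $x\in EP(f,C)$, then $f(\cdot,x)\le0$ by (A1). If $f(\cdot,x)\le0$, then $R=0$ by ii with $p=x$. If $R=0$, then $x\in EP(f,C)$ by i. So these three properties are equivalent, and the second defines a closed convex set. Finally, let $x_n\to x$ and $R_f(x_n)\to0$. Then $Y(x_n)\to x$, so ii and (A3) give $2\lambda f(x,p)\ge-\|p-x\|^2$ for all $p\in C$. Replace $p$ by $x+t(p-x)$, use convexity and let $t\downarrow0$ to get $f(x,p)\ge0$.
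\end{proof}

We also need the smoothness of the squared $\ell_\nu$ norm. Set
$$\nu=2+2\ln M,\qquad\omega=\sqrt{3+6\ln M},\qquad\Psi(s)=\frac12\Big(\sum_{j=1}^M\|s^j\|^\nu\Big)^{2/\nu}\quad(s\in H_2^M).$$
The function $\Psi$ is convex and differentiable, and $\nabla\Psi(g)$ is a nonnegative multiple of $(\|g^j\|^{\nu-2}g^j)_j$.

\begin{lemma}\label{smooth}
If $s=g+(h,\dots,h)$, then $\Psi(s)\le\Psi(g)+\ip{\nabla\Psi(g),s-g}+\frac12\omega^2\|h\|^2$.
\end{lemma}
\begin{proof}
Let $\varphi(t)=\sum_j\|g^j+th\|^\nu$. By H\"older's inequality,
$$\varphi''\le\nu(\nu-1)\|h\|^2\sum_j\|g^j+th\|^{\nu-2}\le\nu(\nu-1)M^{2/\nu}\|h\|^2\varphi^{1-2/\nu}.$$
Note that $M^{2/\nu}\le3$. If $\varphi$ has no zero, then $(\frac12\varphi^{2/\nu})''\le\nu^{-1}\varphi^{2/\nu-1}\varphi''\le\omega^2\|h\|^2$. If $\varphi(t_0)=0$, then $\varphi^{2/\nu}=M^{2/\nu}(t-t_0)^2\|h\|^2$ and the same bound holds. Now apply Taylor's formula.
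\end{proof}

\section{Main results}\label{main}
Assume that the $f_i$ satisfy Condition 1 with common constants $c_1,c_2$, that the $F_j$ satisfy Condition 2, and that $\Omega\ne\emptyset$. By Lemmas \ref{res} and \ref{eg}, $\Omega$ is closed and convex. Given $x_0\in C$, put $x^\dagger=P_\Omega(x_0)$ and $D=\|x_0-x^\dagger\|$. Write $Y_i,Z_i,R_i$ for the maps associated with $f_i$, and set
$$S_j(x)=\|Ax-T_1^{F_j}(Ax)\|,\qquad\mathcal E(x)=\max_{i,j}\{R_i(x),S_j(x)\}.$$
A point $x\in C$ lies in $\Omega$ exactly when $\mathcal E(x)=0$.

We first construct approximate solutions that can safely be averaged. The following test uses normalized subgradients, so it remains informative where $f$ is very small.

\begin{procedure}[Probe of $f$ at $v\in C$, level $n\ge1$]\label{probe}
Put $m=4n^6$ and $u_1=v$. For $t=1,\dots,m$ do the following.
\begin{itemize}
\item If $u_t\notin C$, set $\xi_t=u_t-P_Cu_t$. Otherwise let $\xi_t\in V$ be a subgradient of $f(u_t,\cdot)$ at $u_t$. (The projection of a subgradient onto $V$ is again a subgradient.)
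\item If $\xi_t=0$, stop and \emph{accept}. Otherwise put $e_t=\xi_t/\|\xi_t\|$, and let $u_{t+1}$ be the projection of $u_t-e_t/(2n^4)$ onto the closed ball with centre $v$ and radius $1/n$.
\end{itemize}
If all $m$ steps are completed, set
$$\bar e=\frac1m\sum_{t=1}^me_t,\qquad\ell(p)=\frac1m\sum_{t=1}^m\ip{e_t,p-u_t}.$$
\emph{Accept} if $\|\bar e\|\le n^{-3}$, and \emph{reject} otherwise.
\end{procedure}

By induction, $u_t\in v+V$ and $e_t\in V$. We call $v$ \emph{$n$-certified} for $f$ if $\|v-Z(v)\|\le n^{-2}$ and a probe at $v$ of level $n$ accepts.

\begin{procedure}[$\mathrm{Cut}(n,q,K)$, for a point $q$ and a closed convex set $K\subset C$]\label{cut}\mbox{}\\
\textbf{Step a.} Compute $v=P_K(q)$.\\
\textbf{Step b.} Compute the points $Z_i(v)$ in parallel, and let $\bar z$ be one furthest from $v$. If $\|v-\bar z\|>n^{-2}$, replace $K$ by $\{p\in K:\|\bar z-p\|\le\|v-p\|\}$ and go to Step a.\\
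\textbf{Step c.} Probe all $f_i$ at $v$, at level $n$, in parallel. If some probe rejects, take its function $\ell$, replace $K$ by $\{p\in K:\ell(p)\le0\}$ and go to Step a. Otherwise return $(v,K)$.
\end{procedure}

\begin{algorithm}[Accelerated parallel hybrid method]\label{alg1}\mbox{}\\
\textbf{Initialization.} Take $v_0=x_0\in C$, $C_0=C$, $s_0^j=0$, parameters $r_n\ge n^2$, and $n=1$.\\
\textbf{Step 1.} For $j=1,\dots,M$ compute in parallel
$$w_n^j=T_{r_n}^{F_j}(Av_{n-1}+s_{n-1}^j),\qquad g_n^j=Av_{n-1}+s_{n-1}^j-w_n^j.$$
\textbf{Step 2.} Form $\Pi_n=\big\{v\in H_1:\sum_j\|g_n^j\|^{\nu-2}\ip{g_n^j,Av-w_n^j}\le0\big\}$.\\
\textbf{Step 3.} Compute $(v_n,C_n)=\mathrm{Cut}(n,x_0,C_{n-1}\cap\Pi_n)$.\\
\textbf{Step 4.} Set $s_n^j=s_{n-1}^j+Av_n-w_n^j$. Increase $n$ by one and return to Step 1.\\
\textbf{Output.} After iteration $2n$, output
$$x_n=\frac1n\sum_{k=n+1}^{2n}v_k,\qquad\bar w_n^j=\frac1n\sum_{k=n+1}^{2n}w_k^j.$$
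\end{algorithm}

As in \cite{Hieu}, an iteration uses $A$, $A^*$ and each resolvent once, and $C_n$ is the intersection of $C$ with finitely many half-spaces. The analysis rests on two lemmas.

\begin{lemma}\label{cuts}
\begin{itemize}
\item[\rm i.] If a probe completes all its steps and accepts, then $\ell(p)\ge-n^{-3}(1+\|p-v\|)$ for all $p$.
\item[\rm ii.] Every half-space used in Procedure \ref{cut} contains $\bigcap_iEP(f_i,C)$. Its distance from the current point $v$ is at least $1/(2n^2)$ in Step b and at least $1/(2n)$ in Step c.
\item[\rm iii.] If $K$ meets $\bigcap_iEP(f_i,C)$, then Procedure \ref{cut} terminates, and the point it returns is $n$-certified for every $f_i$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider a completed probe and put $\tau=1/(2n^4)$. For $\|p-v\|\le1/n$ we have
$$\|u_{t+1}-p\|^2\le\|u_t-p\|^2+2\tau\ip{e_t,p-u_t}+\tau^2.$$
Summation gives $0\le n^{-2}+2\tau m\,\ell(p)+m\tau^2$, that is, $\ell(p)\ge-1/(2n^4)$. Minimizing over these $p$, we obtain
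\begin{equation}\label{regret}
\ell(v)\ge\frac{\|\bar e\|}{n}-\frac1{2n^4}.
\end{equation}
Since $\ell(p)=\ell(v)+\ip{\bar e,p-v}$, item i follows.

Let $p\in EP(f,C)$. If $u_t\in C$, then $\ip{\xi_t,p-u_t}\le f(u_t,p)\le0$. If $u_t\notin C$, then \eqref{proj} gives
\begin{equation}\label{outside}
\ip{\xi_t,p'-u_t}\le-\|\xi_t\|^2<0\quad\forall p'\in C.
\end{equation}
Thus $\ell(p)\le0$. After a rejection, the distance from $v$ to $\{\ell\le0\}$ is $\ell(v)/\|\bar e\|\ge1/(2n)$ by \eqref{regret}. The half-space of Step b contains the common solutions by Lemma \ref{eg}.iii, and its distance from $v$ is $\|v-\bar z\|/2$. This proves ii.

By ii and \eqref{proj}, each cut increases $\|v-q\|^2$ by at least $1/(4n^4)$. This quantity never exceeds $\|p-q\|^2$, where $p$ is a common solution in $K$. Item iii follows.
\end{proof}

The next lemma is the key step. It is the only place where pseudomonotonicity is used away from the solutions.

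\begin{lemma}\label{average}
Let $f$ satisfy Conditions 1 and 3, and let $x^*\in EP(f,C)$. Suppose that, for every $k\ge1$, the point $v_k\in C$ is $k$-certified for $f$ and $\|v_k-x^*\|\le D_0$. Then
$$R_f\Big(\frac1n\sum_{k=n+1}^{2n}v_k\Big)\le\frac\Theta n\qquad(n\ge1).$$
The constant $\Theta$ depends only on $\lambda,c_1,c_2,D_0$ and, if $f$ is not monotone, on $\varrho$, $\Lambda$ and $\|a-x^*\|$.
\end{lemma}
\begin{proof}
Let $x$ be the average in question, $y=Y(x)$ and $R=\|x-y\|$. The index $k$ runs over $n+1,\dots,2n$. Lemma \ref{eg}.iii with $p=x^*$ gives $R\le D_0/\sqrt\kappa$. Hence $x$, $y$, the $v_k$ and, in Case 2 below, the set $\mathcal B$ lie in a ball whose diameter $L$ depends only on the listed quantities.

\medskip\noindent\textbf{Case 1.} $f$ is monotone. By monotonicity and Lemma \ref{eg}.iii at $v_k$,
$$2\lambda f(y,Y(v_k))\le\|v_k-y\|^2-\|Z(v_k)-y\|^2\le2\|v_k-Z(v_k)\|\,\|v_k-y\|\le2L/n^2.$$
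Let $\bar y$ be the average of the $Y(v_k)$. Then $2\lambda f(y,\bar y)\le2L/n^2$ by convexity, and $\|\bar y-x\|\le2/(\kappa n^2)$ by Lemma \ref{eg}.iv. Lemma \ref{eg}.ii with $p=\bar y$ gives $\kappa R^2\le2L/n^2+4/(\kappa^2n^4)$, as required.

\medskip\noindent\textbf{Case 2.} $\mathcal B\subset C$. Put
$$\beta=\frac{2(1+L)}{n^3},\qquad\theta=\frac{n\beta}\varrho,\qquad b=(1-\theta)y+\theta a.$$
We may assume $\theta\le1$, since otherwise $nR\le L\sqrt{2(1+L)/\varrho}$. We shall find a single point $y'\in C$, and a point $u_k^*\in C$ visited by the $k$th probe, such that
\begin{equation}\label{sign}
f(u_k^*,y')\ge0\quad\text{for all }k.
\end{equation}

Let $I$ be the set of $k$ whose probe completed all its steps, and denote the data of that probe by $u_{k,t},e_{k,t},\bar e_k,\ell_k$. Among the finitely many selections $(t_k)_{k\in I}$ choose one that maximizes
$$\sum_{k\in I}\ip{e_{k,t_k},b-u_{k,t_k}}+\frac\beta2\Big\|\sum_{k\in I}e_{k,t_k}\Big\|^2,$$
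and set $y'=b+\beta\sum_{k\in I}e_{k,t_k}$. Then $y'=(1-\theta)y+\theta a'$ with $a'=a+(\varrho/n)\sum_{k\in I}e_{k,t_k}\in\mathcal B$. In particular, $y'\in C$, $\|y'-y\|\le\theta L$ and $\|y'-v_k\|\le L$.

Fix $k\in I$ and write $e=e_{k,t_k}$, $u_k^*=u_{k,t_k}$. Replacing $t_k$ by $t$ cannot increase the maximized quantity. Since $e$ and $e_{k,t}$ are unit vectors, this says that
$$\ip{e,y'-u_k^*}\ge\ip{e_{k,t},y'-u_{k,t}}+\beta(1-\ip{e,e_{k,t}}).$$
Average over $t$. By Lemma \ref{cuts}.i and $\|\bar e_k\|\le k^{-3}\le1/2$,
$$\ip{e,y'-u_k^*}\ge\ell_k(y')+\beta(1-\|\bar e_k\|)\ge-\frac{1+L}{n^3}+\frac\beta2=0.$$
Now \eqref{outside} forces $u_k^*\in C$, and the subgradient inequality gives \eqref{sign}. For $k\notin I$, the probe stopped at a point $u_k^*\in C$ with zero subgradient, so \eqref{sign} holds again.

Let $\bar u$ be the average of the $u_k^*$, so that $\|\bar u-x\|\le1/n$. Pseudomonotonicity and \eqref{sign} give $f(y',u_k^*)\le0$ for all $k$, and hence $f(y',\bar u)\le0$. With $\delta=\theta L+1/n$, both $\|x-y'\|$ and $\|y'-\bar u\|$ are at most $R+\delta$. Apply Lemma \ref{eg}.i, then (A2) to the triple $(x,y',\bar u)$, and then convexity:
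\begin{align}
R^2-R/n&\le\lambda\big(f(x,\bar u)-f(x,y)\big)\notag\\
&\le\lambda\big(f(x,y')-f(x,y)\big)+(1-\kappa)(R+\delta)^2\notag\\
&\le\lambda\theta\big(f(x,a')-f(x,y)\big)+(1-\kappa)(R+\delta)^2.\label{quad}
\end{align}

It remains to bound $f(x,a')-f(x,y)$. Let $\Gamma=\Lambda+(c_1+c_2)L^2$. By (A2), $f(y,p)\le f(y,a)+\Gamma$ for all $p\in\mathcal B$. Take $p=a+(\varrho/L)(a-y)\in\mathcal B$. Since $(L+\varrho)a=Lp+\varrho y$, convexity gives
$$(L+\varrho)f(y,a)\le Lf(y,p)\le Lf(y,a)+L\Gamma,$$
so $f(y,a)\le L\Gamma/\varrho$. Using (A2) once more,
$$f(x,a')-f(x,y)\le f(y,a')+\Gamma\le(2+L/\varrho)\Gamma.$$
Thus \eqref{quad} yields $\kappa R^2\le3\delta R+\delta^2+\lambda\theta(2+L/\varrho)\Gamma$. As $\delta=O(1/n)$ and $\theta=O(1/n^2)$, the lemma follows.
\end{proof}

\begin{theorem}[Strong convergence with rate $1/n$]\label{theo1}
Let $f_1,\dots,f_N$ satisfy Condition 1, let $F_1,\dots,F_M$ satisfy Condition 2, and let $\Omega\ne\emptyset$. Then Algorithm \ref{alg1} is well defined and has the following properties.
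\begin{itemize}
\item[\rm i.] $v_n\to x^\dagger=P_\Omega(x_0)$, $x_n\to x^\dagger$ and $\bar w_n^j\to Ax^\dagger$ strongly.
\item[\rm ii.] $S_j(x_n)\le5\sqrt{3+6\ln M}\,\|A\|D/n$ for all $j$ and all $n\ge1$.
\item[\rm iii.] If $f_i$ satisfies Condition 3, then $R_i(x_n)\le\Theta_i/n$, where $\Theta_i$ is the constant of Lemma \ref{average} for $x^*=x^\dagger$ and $D_0=D$. If all $f_i$ do, then $\mathcal E(x_n)=O(1/n)$.
\item[\rm iv.] During the first $n$ iterations, Steps a and b are executed at most $n+4D^2n^4$ times, and Step c at most $n+4D^2n^2$ times.
\end{itemize}
\end{theorem}
\begin{proof}
The proof consists of four claims. Put $\sigma=\omega\|A\|D$.

\medskip\noindent\textbf{Claim 1.} The algorithm is well defined, $\{v_n\}$ converges strongly, items iii and iv hold, and
\begin{equation}\label{basic}
\|v_n-x_0\|\le D,\qquad\|v_n-x^\dagger\|\le D,\qquad\sum_{n\ge1}\|v_n-v_{n-1}\|^2\le D^2.
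\end{equation}
\textit{Proof of Claim 1.} By \eqref{res1},
\begin{equation}\label{valid}
\ip{g_n^j,z-w_n^j}\le0\quad\forall z\in EP(F_j,Q).
\end{equation}
Hence $\Omega\subset\Pi_n$. By induction and Lemma \ref{cuts}, Step 3 terminates, $\Omega\subset C_n\subset C_{n-1}$, and $v_n=P_{C_n}(x_0)$ is $n$-certified for every $f_i$. Taking $p=x^\dagger$ in \eqref{proj} gives the first two bounds in \eqref{basic}. For $l\ge n$, \eqref{proj} also gives
$$\|v_l-v_n\|^2\le\|v_l-x_0\|^2-\|v_n-x_0\|^2.$$
This proves the third bound and shows that $\{v_n\}$ is a Cauchy sequence. Item iii now follows from Lemma \ref{average}.

Along all executions of Step a, the quantity $\|v-x_0\|^2$ is nondecreasing and at most $D^2$. During the first $n$ iterations, every cut in Procedure \ref{cut} increases it by at least $1/(4n^4)$, and a cut in Step c by at least $1/(4n^2)$. Each iteration has exactly one pass without a cut. This proves iv.

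\medskip\noindent\textbf{Claim 2.} $\|s_n^j\|\le\sigma$, $\|g_n^j\|\le2\sigma$, $\|w_n^j-Ax^\dagger\|\le2\sigma$ and $\|Ax_n-\bar w_n^j\|\le2\sigma/n$.

\noindent\textit{Proof of Claim 2.} Write $s_n=(s_n^j)_j$ and $g_n=(g_n^j)_j$. We have
$$s_n^j-g_n^j=A(v_n-v_{n-1}),\qquad s_n^j-s_{n-1}^j=Av_n-w_n^j.$$
Since $v_n\in\Pi_n$, the second identity gives $\ip{\nabla\Psi(g_n),s_n-s_{n-1}}\le0$. By Lemma \ref{smooth} and the convexity of $\Psi$,
\begin{align*}
\Psi(s_n)&\le\Psi(g_n)+\ip{\nabla\Psi(g_n),s_{n-1}-g_n}+\tfrac12\omega^2\|A\|^2\|v_n-v_{n-1}\|^2\\
&\le\Psi(s_{n-1})+\tfrac12\omega^2\|A\|^2\|v_n-v_{n-1}\|^2.
\end{align*}
Summing and using \eqref{basic}, we get $\|s_n^j\|^2\le2\Psi(s_n)\le\sigma^2$. Next, \eqref{valid} implies
\begin{equation}\label{gw}
\|g_n^j\|^2+\|w_n^j-Ax^\dagger\|^2\le\|A(v_{n-1}-x^\dagger)+s_{n-1}^j\|^2,
\end{equation}
and the right side is at most $4\sigma^2$. Finally, $n(Ax_n-\bar w_n^j)=s_{2n}^j-s_n^j$.

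\medskip\noindent\textbf{Claim 3.} Item ii holds.

\noindent\textit{Proof of Claim 3.} Let $z=T_1^{F_j}(\bar w_n^j)$. Then $\|z-Ax^\dagger\|\le\|\bar w_n^j-Ax^\dagger\|\le2\sigma$, so $\|w_k^j-z\|\le4\sigma$ for all $k$. By \eqref{res2}, convexity and \eqref{res1},
$$\|\bar w_n^j-z\|^2\le F_j(z,\bar w_n^j)\le\frac1n\sum_{k=n+1}^{2n}\frac{\ip{g_k^j,w_k^j-z}}{r_k}\le\frac{8\sigma^2}{n^2}.$$
Since $I-T_1^{F_j}$ is nonexpansive, $S_j(x_n)\le\|Ax_n-\bar w_n^j\|+\|\bar w_n^j-z\|\le5\sigma/n$.

\medskip\noindent\textbf{Claim 4.} Item i holds.

\noindent\textit{Proof of Claim 4.} Let $p=\lim v_n$. Then $x_n\to p$, and $\bar w_n^j\to Ap$ by Claim 2. Lemma \ref{eg}.iv gives $R_i(v_n)\le2/(\kappa n^2)$, so $p\in EP(f_i,C)$ by Lemma \ref{eg}.v. Claim 3 and the continuity of $S_j$ give $S_j(p)=0$. Thus $p\in\Omega$. Since $\|p-x_0\|\le D$, we conclude that $p=x^\dagger$.
\end{proof}

Procedure \ref{cut} can also take the place of the resolvents.

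\begin{corollary}\label{cor1}
Let the $f_i$ on $C$ and the $F_j$ on $Q$ all satisfy Conditions 1 and 3, with common constants $c_1,c_2$, and let $\Omega\ne\emptyset$. In Step 1 of Algorithm \ref{alg1}, let $w_n^j$ be the point returned by $\mathrm{Cut}(n,Av_{n-1}+s_{n-1}^j,Q)$, run in $H_2$ for the single bifunction $F_j$. Then $x_n\to P_\Omega(x_0)$ strongly and, for all $i,j$,
$$R_i(x_n)+\|Ax_n-\bar w_n^j\|+R_{F_j}(\bar w_n^j)=O(1/n).$$
\end{corollary}
\begin{proof}
The set $\Omega$ is closed and convex by Lemma \ref{eg}.v. By Lemma \ref{cuts}, $w_n^j$ is $n$-certified for $F_j$, and it is the projection of $Av_{n-1}+s_{n-1}^j$ onto a closed convex set containing $EP(F_j,Q)$. Hence \eqref{valid} holds. Claims 1 and 2 use no other property of $w_n^j$, so they remain valid. In particular $\|w_n^j-Ax^\dagger\|\le2\sigma$, and Lemma \ref{average} gives $R_{F_j}(\bar w_n^j)=O(1/n)$. In Claim 4, the inclusion $Ap\in EP(F_j,Q)$ now follows from Lemma \ref{eg}.v.
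\end{proof}

By Theorem \ref{theo1}.iv, $n$ iterations of Algorithm \ref{alg1} need $O(n^4)$ strongly convex programs and $O(n^8)$ probe steps for each $f_i$. For monotone bifunctions much less is enough. The next algorithm uses $\|A\|$, which we assume to be nonzero, and visits the $f_i$ cyclically.

\begin{algorithm}[Sliding extragradient-proximal method]\label{alg2}\mbox{}\\
\textbf{Initialization.} Fix $n\ge1$. Put $\gamma=1/(M\|A\|^2)$, $v_0=u_0^N=x_0\in C$ and $s_0^j=0$. For $k=1,\dots,n$ perform Steps 1--3.\\
\textbf{Step 1.} Compute in parallel $w_k^j=T_n^{F_j}(Av_{k-1}+s_{k-1}^j)$ and $g_k^j=Av_{k-1}+s_{k-1}^j-w_k^j$. Put $b_k=v_{k-1}-\gamma A^*\sum_jg_k^j$.\\
\textbf{Step 2.} For $t=(k-1)n+1,\dots,kn$ compute
$$u_t^0=P_C\Big(\frac{nu_{t-1}^N+b_k}{n+1}\Big),\qquad y_t^i=Y_i(u_t^{i-1}),\quad u_t^i=Z_i(u_t^{i-1})\quad(i=1,\dots,N).$$
\textbf{Step 3.} Let $v_k$ be the average of these $n$ points $u_t^0$, and set $s_k^j=s_{k-1}^j+Av_k-w_k^j$.\\
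\textbf{Output.} $x=\frac1n\sum_{k=1}^nv_k$.
\end{algorithm}

This takes $n$ rounds in $H_2$ and $2n^2$ strongly convex programs for each $f_i$.

\begin{theorem}[Monotone bifunctions]\label{theo2}
In addition to the hypotheses of Theorem \ref{theo1}, let all $f_i$ be monotone. Then the output of Algorithm \ref{alg2} satisfies
$$\kappa\sum_{i=1}^NR_i(x)^2+\frac1{M\|A\|^2}\sum_{j=1}^MS_j(x)^2\le\Big(\frac{15ND}{\kappa n}\Big)^2.$$
\end{theorem}
\begin{proof}
A bar denotes the average over $k=1,\dots,n$ or over $t=1,\dots,n^2$. For $p\in C$ put
$$E_i(p)=\sum_t\big(\|u_t^{i-1}-p\|^2-\|u_t^i-p\|^2\big),\qquad W_j(p)=\sum_k\ip{g_k^j,w_k^j-Ap}.$$

\noindent\textbf{Claim 1.} For every $p\in C$,
\begin{equation}\label{energy}
\|v_n-p\|^2+\gamma\sum_j\big(\|s_n^j\|^2+2W_j(p)\big)+\sum_iE_i(p)\le2\|x_0-p\|^2.
\end{equation}
The analogous inequality, with truncated sums, holds after each earlier round.

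\noindent\textit{Proof of Claim 1.} The point $u_t^0$ minimizes $\frac1n\|u-b_k\|^2+\|u-u_{t-1}^N\|^2$ over $C$. Therefore
$$\tfrac1n\big(\|u_t^0-b_k\|^2+\|u_t^0-p\|^2-\|p-b_k\|^2\big)\le\|u_{t-1}^N-p\|^2-\|u_t^0-p\|^2.$$
Sum over $t$, apply Jensen's inequality within each round, and insert the definition of $b_k$. This gives
$$\sum_k\Big(\|v_k-v_{k-1}\|^2+\|v_k-p\|^2-\|v_{k-1}-p\|^2+2\gamma\sum_j\ip{g_k^j,Av_k-Ap}\Big)+\sum_iE_i(p)\le\|x_0-p\|^2.$$
Expanding the squares around $g_k^j$, we also have
$$\|s_k^j\|^2-\|s_{k-1}^j\|^2\le\|A(v_k-v_{k-1})\|^2+2\ip{g_k^j,Av_k-w_k^j}.$$
Since $\gamma M\|A\|^2=1$, the last two inequalities give \eqref{energy}.

\medskip\noindent\textbf{Claim 2.} With $\delta=2D\sqrt{N/\kappa}/n$, we have
$$\|x-x^\dagger\|^2\le2D^2,\qquad\gamma\sum_j\|\bar g^j\|^2\le8D^2,\qquad\|\bar y^i-x\|\le\delta,\qquad\|\bar u^{i-1}-\bar u^i\|\le\delta.$$
\textit{Proof of Claim 2.} Take $p=x^\dagger$ in Claim 1. All summands of $W_j$ and $E_i$ are nonnegative, by \eqref{valid} and Lemma \ref{eg}.iii. Hence $\|v_k-x^\dagger\|^2$ and $\gamma\sum_j\|s_k^j\|^2$ are at most $2D^2$ for all $k$. Together with \eqref{gw}, this gives the first two bounds. Lemma \ref{eg}.iii also gives
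$$\kappa\sum_{t,i}\big(\|u_t^{i-1}-y_t^i\|^2+\|y_t^i-u_t^i\|^2\big)\le2D^2.$$
By the Jensen and Cauchy--Schwarz inequalities, the polygonal path through $x=\bar u^0,\bar y^1,\bar u^1,\dots,\bar y^N,\bar u^N$ has length at most $\delta$. The last two bounds follow.

\medskip\noindent\textbf{Claim 3.} We have
$$E_i(x)\ge\tfrac12\kappa n^2R_i(x)^2-12ND^2/\kappa^2,\qquad\|s_n^j\|^2+2W_j(x)\ge\tfrac14n^2S_j(x)^2-4\|\bar g^j\|^2.$$
\textit{Proof of Claim 3.} Let $q=Y_i(x)$ and $R=R_i(x)$. By Lemma \ref{eg}.iii, monotonicity, convexity and Lemma \ref{eg}.ii,
$$E_i(q)\ge2\lambda n^2f_i(q,\bar y^i)\ge n^2(\kappa R^2-\delta^2).$$
Consequently
$$E_i(x)=E_i(q)+2n^2\ip{\bar u^{i-1}-\bar u^i,q-x}\ge n^2(\kappa R^2-2\delta R-\delta^2)\ge n^2(\tfrac12\kappa R^2-3\delta^2/\kappa),$$
which is the first bound. For the second, let $z=T_1^{F_j}(\bar w^j)$, $\rho=\|\bar w^j-z\|$ and $X=n\rho+\|s_n^j\|$. Since $Ax-\bar w^j=s_n^j/n$, both $n\|Ax-z\|$ and $nS_j(x)$ are at most $X$. By \eqref{res1} and \eqref{res2},
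$$W_j(x)\ge n^2F_j(z,\bar w^j)+n\ip{\bar g^j,z-Ax}\ge n^2\rho^2-\|\bar g^j\|X.$$
Thus $\|s_n^j\|^2+2W_j(x)\ge\frac12X^2-2\|\bar g^j\|X\ge\frac14X^2-4\|\bar g^j\|^2$, and Claim 3 holds.

\medskip
Finally take $p=x$ in \eqref{energy}. Since $2\|x_0-x\|^2\le12D^2$, Claims 2 and 3 give
$$\frac{\kappa n^2}2\sum_iR_i(x)^2+\frac{\gamma n^2}4\sum_jS_j(x)^2\le12D^2+32D^2+\frac{12N^2D^2}{\kappa^2}\le\frac{56N^2D^2}{\kappa^2}.$$
As $4\cdot56<15^2$, the theorem follows.
\end{proof}

We turn to lower bounds. Take $N=M=1$, $C=H_1=\R^d$, $Q=H_2=\R^d$, $x_0=0$ and
$$f(x,y)=\ip{Bx,y-x},\qquad F(u,z)=\ip{u-P_Uu,z-u},$$
where $B$ is a $1$-Lipschitz map and $U$ is an affine subspace. Then (A2)--(A4) hold with $c_1=c_2=1/2$, and $F$ satisfies Condition 2 with $T_r^Fu=(u+rP_Uu)/(1+r)$. For $\lambda=1/2$,
$$\mathcal E(x)=\tfrac12\max\{\|Bx\|,\operatorname{dist}(Ax,U)\}.$$
A method learns about the instance through four types of query: $Ax$, $A^*u$, $Bx$ and $P_Uu$. The last two reveal $f(x,\cdot)$ and all the resolvent values $T_r^Fu$.

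\begin{theorem}[Lower bounds]\label{theo3}
Let $n,J\ge1$ and $d\ge J+2n+5$. Consider a deterministic method that makes at most $J$ queries, uses at least one of the four types at most $n$ times, and outputs a point $x$. For each of the following statements there is an instance as above, with $\Omega\neq\emptyset$ and $\|A\|=\operatorname{dist}(0,\Omega)=1$, for which it holds.
\begin{itemize}
\item[\rm i.] $f$ is monotone and $\mathcal E(x)\ge1/(8n+16)$.
\item[\rm ii.] $f(y,x^*)\le0$ for all $y\in C$ and $x^*\in\Omega$, and $\mathcal E(x)\ge1/(10\sqrt{2n+4})$.
\end{itemize}
\end{theorem}

Item i is a variant of the classical bound for linear equations \cite{Nem}. Since $J$ is arbitrary, item ii shows that additional work in $H_1$ cannot compensate for the loss of pseudomonotonicity.

\begin{proof}
Put $m=n+2$ and $\alpha=(2m)^{-1/2}$. Given orthonormal systems $e_1,\dots,e_{2m}\in H_1$ and $h_1,\dots,h_{2m}\in H_2$, write $x(k)=\ip{x,e_k}$ and $u(k)=\ip{u,h_k}$. Define
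$$Ax=\sum_{k=1}^{2m}x(k)h_k,\qquad U=\{u:\ u(1)=\alpha,\ \ u(2k)=u(2k+1)\text{ for }1\le k<m\}.$$
Then
$$u-P_Uu=(u(1)-\alpha)h_1+\tfrac12\sum_{k<m}\big(u(2k+1)-u(2k)\big)(h_{2k+1}-h_{2k}).$$
For items i and ii we use, respectively, the $1$-Lipschitz maps
$$B_1x=\tfrac12\sum_{k=1}^m\big(x(2k)-x(2k-1)\big)(e_{2k}-e_{2k-1}),\qquad
B_2x=-\sum_{k=1}^m\min\{x(2k-1)^+,(\alpha-x(2k))^+\}\,e_{2k}.$$

\noindent\textbf{Claim 1.} In either case the orthonormal systems can be chosen so that the output satisfies $x(2m)=0$.

\noindent\textit{Proof of Claim 1.} List the vectors as $h_1,e_1,e_2,h_2,\ h_3,e_3,e_4,h_4,\dots$, and label them cyclically by $P_U,A^*,B,A$. We choose them in this order while the method runs. If the type of a query is the label of the first unchosen vector, we choose that vector before answering. Each new vector is taken orthogonal to the vectors already chosen and to all query points so far in its space, including the current one.

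A query point thus has coordinate zero along every vector not chosen before the query. By the formulas above, the answer involves only those earlier vectors and possibly the next one, and the next one only if its label is the type of the query. So every answer is determined when it is given, and later choices do not change it.

Choosing $e_{2m}$ during the run would require at least $m-1=n+1$ queries of every type. Hence it is still unchosen at the end. We choose the remaining vectors orthogonal to the output as well. This is possible because $d\ge J+2m+1$.

\medskip\noindent\textbf{Claim 2.} Item i holds for $B=B_1$.

\noindent\textit{Proof of Claim 2.} The map $B_1$ is an orthogonal projection, hence monotone. The set $\Omega$ consists of the points whose $2m$ coordinates all equal $\alpha$, so $\operatorname{dist}(0,\Omega)=1$. Since $x(2m)=0$, the Cauchy--Schwarz inequality gives
$$8\mathcal E(x)^2\ge\|B_1x\|^2+\operatorname{dist}(Ax,U)^2\ge\frac12\Big((x(1)-\alpha)^2+\sum_{k<2m}(x(k+1)-x(k))^2\Big)\ge\frac{\alpha^2}{4m}=\frac1{8m^2}.$$

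\noindent\textbf{Claim 3.} Item ii holds for $B=B_2$.

\noindent\textit{Proof of Claim 3.} If $x^*\in\Omega$, induction on $k$ gives $x^*(k)\ge\alpha$ for all $k$. Also $\alpha\sum_ke_k\in\Omega$, so $\operatorname{dist}(0,\Omega)=1$. The $k$th term of $B_2y$ is nonzero only if $y(2k)<\alpha\le x^*(2k)$, and therefore $\ip{B_2y,x^*-y}\le0$.

Suppose that $\mathcal E(x)<\alpha/10$. Then $\|B_2x\|<\alpha/5$, $x(1)>4\alpha/5$, and $|x(2k+1)-x(2k)|<2\alpha/5$ for $k<m$. If $x(2k-1)>\alpha/5$, the bound on $B_2x$ forces $x(2k)>4\alpha/5$, and then $x(2k+1)>2\alpha/5$ when $k<m$. By induction $x(2m)>0$, which contradicts Claim 1.
\end{proof}

\section*{Conclusions}
Under Condition 3, a pseudomonotone SEP can be solved to residual $\varepsilon$ by a strongly convergent method with $O(1/\varepsilon)$ uses of $A$, $A^*$ and the resolvents. This order is optimal for deterministic methods in high dimension. Two questions remain open. If $C$ has empty relative interior and $f_i$ is not monotone, we have proved strong convergence and the rate in $H_2$, but not the rate for $R_i(x_n)$. We also do not know whether the work in $H_1$ can be reduced to $O(\varepsilon^{-2})$ for pseudomonotone bifunctions, as it can for monotone ones.

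\end{document}
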